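# On the approximation of solutions of quasi-equilibrium problems with active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djafari Rouhani and Mohebbi proved strong convergence of an inexact proximal point algorithm for a pseudo-monotone quasi-equilibrium problem QEP($f,K$) in a uniformly convex and uniformly smooth Banach space. They assume that some fixed point of the constraint map $K$ solves the equilibrium problem on the whole domain. We keep their other assumptions on the problem and require only that the equilibrium problem on $\mathrm{Fix}(K)$ be solvable, which is automatic when $\mathrm{Fix}(K)$ is bounded. A modified algorithm converges strongly to a specified solution of that problem if one parameter tends to zero slowly enough. The required speed depends on the problem in general, but a single explicit choice of parameters works whenever $\mathrm{Fix}(K)$ has an interior point, and in three further cases. The limit solves QEP($f,K$) if $f$ is continuous in its second argument and $K$ is Lipschitz-like or weakly lower semicontinuous. Hölder continuity of $K$ does not suffice.

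**Keywords.** Active constraints; Generalized projection; Proximal point method; Pseudo-monotone bifunction; Quasi-equilibrium problem.

**2020 Mathematics Subject Classification.** 90C33, 65K15, 47J25, 47H10.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Given $f:C\times C\to\mathbb R$ and $D\subset C$, write
$$S(f,D)=\{x\in D: f(x,y)\ge0\ \text{ for all } y\in D\}$$
for the solution set of the equilibrium problem on $D$. For $K:C\to2^C$, the quasi-equilibrium problem QEP($f,K$) asks for a point $x$ with $x\in S(f,K(x))$. We denote its solution set by $S(f,K)$. Quasi-variational inequalities and generalized Nash games are the main examples.

Djafari Rouhani and Mohebbi [9], continuing [7, 8], studied the following iteration. The notation is explained in Section 2, and $y^k=P_{K(x^k)}x^k$:
$$z^k=P_{H_k}x^k,\qquad H_k=\{y\in E:2\langle y-x^k,Jx^k-Jy^k\rangle\le-\gamma_k\phi(x^k,y^k)\},\tag{1.1}$$
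$$Jw^k=\alpha_kJu^k+(1-\alpha_k)\big(\beta_kJz^k+(1-\beta_k)Je^k\big),\tag{1.2}$$
$$x^{k+1}\in C,\qquad f(x^{k+1},y)+\lambda_k\langle y-x^{k+1},Jx^{k+1}-Jw^k\rangle\ge0\quad\forall y\in C.\tag{1.3}$$
Here $u^k\to u$, the errors $e^k$ and the numbers $\lambda_k>\theta$ are bounded, $\gamma_k\in(0,1]$ is bounded away from zero, $\alpha_k\to0$, and $1-\beta_k=o(\alpha_k)$. The proof in [9] also uses $\sum\alpha_k=\infty$. By [9, Theorem 3.4], under assumptions B1–B6 below, $x^k\to P_{S^*}u$ provided that
$$S^*:=\mathrm{Fix}(K)\cap S(f,C)\ne\emptyset.$$

This hypothesis asks for a solution at which the constraint $y\in K(x)$ plays no role. It already fails when a strictly convex quadratic is minimized under one binding linear constraint. When it fails, (1.1)–(1.3) cannot converge strongly to any feasible point (Proposition 3.9).

We work instead with
$$\Omega:=S(f,\mathrm{Fix}(K)).$$
This set contains $S^*$, and it is nonempty whenever $\mathrm{Fix}(K)$ is bounded. Our results are as follows.

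1. Under B1–B6 and $\Omega\neq\emptyset$, a modification of (1.1)–(1.3) converges strongly to $P_\Omega u$ if a parameter $\varepsilon_k$ tends to zero slowly enough, at a speed depending on the problem (Theorem 3.2). It uses one projection per step rather than two.
2. An explicit choice of parameters, depending only on $E$ and $\theta$, works whenever $\mathrm{Fix}(K)$ has an interior point. It also works if $P_\Omega u\in S^*$, for semialgebraic problems in $\mathbb R^n$, and under Hölder conditions in spaces with a modulus of convexity of power type.
3. Under a continuity assumption B7, every point of $\Omega$ solves QEP($f,K$) (Proposition 3.3). Under B1–B6 alone, $S(f,K)$ may be empty even if $C$ is bounded, $f$ is linear and $K$ is Hölder continuous (Example 4.4).

When a bound for $\mathrm{Fix}(K)$ is known, the two algorithms can be combined. The combination produces exactly the iterates of [9] if $S^*\ne\emptyset$, and passes to ours after finitely many steps otherwise (Remark 3.10).

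Hypotheses similar to $S^*\ne\emptyset$ are usual in algorithms for quasi-equilibrium problems [5, 7, 8, 23]. For existence results, see [2, 6]. Points of $\Omega$ are analogues of the variational equilibria of games with shared constraints [11]. In our setting no shared constraint is given, and the inclusion $\Omega\subset S(f,K)$ is derived from quasi $\phi$-nonexpansiveness.

Finding a point of $\Omega$ is a hierarchical problem, and the closest results concern monotone operators in Hilbert spaces. Yamada and Ogura [25] treat quasi-nonexpansive constraints under strong monotonicity or paramonotonicity. Marino and Xu [17] obtain strong convergence for nonexpansive data under an error bound. For general maximal monotone operators, Attouch, Czarnecki and Peypouquet [1] obtain weak convergence of averages under a summability condition, to which our condition (3.7) is related. Recent work on monotone hierarchical problems includes [10, 18]. Here the bifunction is only pseudo-monotone, the space need not be Hilbert, and the iterates themselves converge in norm.

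Several devices are borrowed. Normalized feasibility steps go back to Polyak [20]. Proximal centers that follow the iterates appear in [26, 27]. Restarts with an expanding radius, and the grouping of small steps into blocks, come from stochastic approximation [4]. Lemma 3.7 is a block version of the subsequence arguments in [16, 21].

Section 2 collects the tools and assumptions. Section 3 contains the algorithm and its analysis, and Section 4 gives examples.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth. We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $\rightharpoonup$ for weak convergence. The normalized duality mapping $J:E\to E^*$ is a monotone, homogeneous, norm-preserving bijection. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put
$$\omega(s)=\sup\{\|x-y\|:x,y\in B_1,\ \|Jx-Jy\|\le s\}.$$
Then $\omega$ is nondecreasing, $\omega(s)\to0$ as $s\to0$, $\omega(2s)\le2\omega(s)$, and $\omega(s)\ge s$ for $s\le1$. In a Hilbert space $\omega(s)=s$ for $s\le2$. By homogeneity,
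$$\|x-y\|\le R\,\omega(\|Jx-Jy\|)\qquad(x,y\in B_R,\ R\ge1).\tag{2.1}$$

Let $V(x,\xi)=\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2$ and $\phi(x,y)=V(x,Jy)$. The function $V$ is convex in each variable and Lipschitz on bounded sets. We have $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and
$$\phi(p,b)=\phi(p,a)-\phi(b,a)+2\langle b-p,Jb-Ja\rangle.\tag{2.2}$$

**Proposition 2.1** ([14]). (i) *If $\phi(a_n,b_n)\to0$ and one of the two sequences is bounded, then $\|a_n-b_n\|\to0$.*

(ii) *On a nonempty closed convex set $D$, the function $\phi(\cdot,x)$ has a unique minimizer $P_Dx$. For every $y\in D$,*
$$\langle y-P_Dx,Jx-JP_Dx\rangle\le0,\qquad \phi(y,P_Dx)+\phi(P_Dx,x)\le\phi(y,x).$$

Call $g:[0,\infty)\to[0,\infty)$ a *gauge* if it is continuous, convex and strictly increasing, with $g(0)=0$. Since $E^*$ is uniformly convex, the following holds.

**Proposition 2.2** ([24]). *For each $r>0$ there is a gauge $g$ such that*
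$$\|t\xi+(1-t)\xi'\|^2\le t\|\xi\|^2+(1-t)\|\xi'\|^2-t(1-t)g(\|\xi-\xi'\|)$$
*for all $t\in[0,1]$ and all $\xi,\xi'\in E^*$ of norm at most $r$.*

**Proposition 2.3.** *Let $D\subset E$ be nonempty, convex and weakly compact.*

(i) (Fan [12]) *If $f(x,x)=0$, $f(x,\cdot)$ is convex and $f(\cdot,x)$ is weakly upper semicontinuous for all $x\in D$, then $S(f,D)\ne\emptyset$.*

(ii) (Browder [3]) *If $Q:D\to2^D$ has nonempty convex values and each set $\{v:w\in Q(v)\}$ is weakly open in $D$, then $Q$ has a fixed point.*

Write $F=\mathrm{Fix}(K)=\{x\in C:x\in K(x)\}$ and $Tx=P_{K(x)}x$. The assumptions of [9] are:

- **B1.** $f$ vanishes on the diagonal.
- **B2.** Each $f(\cdot,y)$ is weakly upper semicontinuous.
- **B3.** Each $f(x,\cdot)$ is convex and lower semicontinuous.
- **B4.** For some $\theta\ge0$, $f(x,y)+f(y,x)\le\frac\theta2(\phi(x,y)+\phi(y,x))$ on $C\times C$.
- **B5.** $f$ is pseudo-monotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
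- **B6.** $K$ has nonempty closed convex values. It is quasi $\phi$-nonexpansive: $F\ne\emptyset$ and $\phi(p,Tx)\le\phi(p,x)$ for $p\in F$, $x\in C$. It is demiclosed: $x_n\rightharpoonup x$ and $d(x_n,K(x_n))\to0$ imply $x\in F$.

The next assumption is needed only for the inclusion $\Omega\subset S(f,K)$.

- **B7.** $f(p,\cdot)$ is continuous on $C$ for each $p\in F$, and $K$ has one of the following properties.
  - (L) *Lipschitz-like.* For each $p\in F$ and $y\in K(p)$ there are $\kappa,r_0>0$ such that $d(w,K(x'))\le\kappa\|x-x'\|$ whenever $x,x'\in C\cap B(p,r_0)$ and $w\in K(x)\cap B(y,r_0)$.
  - (W) *Weakly lower semicontinuous.* If $x_n\rightharpoonup x$ in $C$ and $y\in K(x)$, then $d(y,K(x_n))\to0$.

The constant $\kappa$ may be arbitrarily large. In finite dimensions, (W) is ordinary lower semicontinuity.

Under B6, $F=\{p\in C:\phi(p,Tx)\le\phi(p,x)\ \forall x\in C\}$, as one sees by taking $x=p$. These inequalities are affine in $p$, so $F$ is closed and convex. Define
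$$N(x)=\frac{Jx-JTx}{\|Jx-JTx\|}\quad(x\in C\setminus F),\qquad N(x)=0\quad(x\in F).$$

**Lemma 2.4.** *Assume* B6. *For $x\in C$, $p\in F$ and $v\in E$,*
$$\langle v-x,N(x)\rangle\le d(v,K(x)),\tag{2.3}$$
$$\langle x-p,N(x)\rangle\ge0,\qquad \phi(x,Tx)\le2\|Jx-JTx\|\,\langle x-p,N(x)\rangle.\tag{2.4}$$
*If $x_n\in C$, $x_n\rightharpoonup q$, $p_n\in F$ and $\langle x_n-p_n,N(x_n)\rangle\to0$, then $q\in F$.*

*Proof.* For $w\in K(x)$, Proposition 2.1(ii) and the monotonicity of $J$ give $\langle w-x,N(x)\rangle\le\langle Tx-x,N(x)\rangle\le0$. Since $\|N(x)\|\le1$, (2.3) follows. Identity (2.2) with $a=Tx$ and $b=x$, together with B6, gives (2.4).

By B6, $T$ is bounded on bounded sets. In the last assertion, (2.4) therefore gives $\phi(x_n,Tx_n)\to0$. Hence $\|x_n-Tx_n\|\to0$, and demiclosedness applies. □

**Lemma 2.5.** *Under* B1–B6, *$\Omega=\{p\in F:f(y,p)\le0\ \forall y\in F\}$. This set is closed and convex, and it is nonempty if $F$ is bounded.*

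*Proof.* One inclusion is B5. Let $p$ belong to the set on the right, let $y\in F$, and put $y_t=(1-t)p+ty$ for $0<t<1$. Then
$$0=f(y_t,y_t)\le(1-t)f(y_t,p)+tf(y_t,y)\le tf(y_t,y).$$
Letting $t\to0$ and using B2 gives $f(p,y)\ge0$. The remaining claims follow from B3 and Proposition 2.3(i). □

## 3. Strong convergence

Assumptions B1–B6 are in force in this section unless stated otherwise.

**Algorithm 1.**

**1. Initialization.** Choose $z^0,u\in E$ and $\rho>0$, and set $u^0=u$. Let $\{e^k\}\subset E$ be a bounded sequence of errors. Choose $\lambda_k>\max\{\theta,2\}$, $\sigma_k>0$, $\varepsilon_k\in(0,1]$ and $\beta_k\in[0,1]$. Put $\alpha_k=1/\lambda_k$ and $\delta_k=\alpha_k\varepsilon_k$.

**2. Iterative step.** From $(z^k,u^k)$, determine $w^k$, $x^{k+1}\in C$, $z^{k+1}$ and $u^{k+1}$ by
$$Jw^k=\alpha_kJu^k+(1-\alpha_k)\big(\beta_kJz^k+(1-\beta_k)Je^k\big),\tag{3.1}$$
$$f(x^{k+1},y)+\lambda_k\langle y-x^{k+1},Jx^{k+1}-Jw^k\rangle\ge0\quad\forall y\in C,\tag{3.2}$$
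$$Jz^{k+1}=Jx^{k+1}-\alpha_k\sigma_kN(x^{k+1}),\tag{3.3}$$
$$Ju^{k+1}=\delta_kJu+(1-\delta_k)\big((1-\alpha_k)Ju^k+\alpha_kJz^k\big).\tag{3.4}$$

**3. Restart.** If $\|x^{k+1}\|>\rho$, replace $(z^{k+1},u^{k+1})$ by $(z^0,u^0)$ and double $\rho$. The counter $k$ is not reset.

Steps (3.1) and (3.2) are those of [9]. Step (3.3) replaces the projection onto $H_k$, and (3.4) makes the anchor follow the iterates. The algorithm is well defined by the following known result.

**Proposition 3.1** ([13]; see [9, Proposition 3.1]). *Under* B1–B4, *for every $w^k\in E$ and $\lambda_k>\theta$, exactly one $x^{k+1}\in C$ satisfies* (3.2).

We always assume that $\{\sigma_k\}$ is nondecreasing, $\{\varepsilon_k\}$ is nonincreasing, and
$$\begin{gathered}\lambda_k\to\infty,\quad\lambda_k=o(k),\quad\sigma_k\to\infty,\quad\varepsilon_k\to0,\\ \sum_k\delta_k=\infty,\quad\sigma_k\,\omega(\alpha_k\sigma_k)=o(\varepsilon_k),\quad1-\beta_k=o(\delta_k).\end{gathered}\tag{3.5}$$
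In particular $\alpha_k\sigma_k\to0$. An explicit choice is
$$\lambda_k=\theta+3+\sqrt k,\quad\sigma_k=\omega(\sqrt{\alpha_k})^{-1/2},\quad\varepsilon_k=\frac1{\log(3+\sigma_k)},\quad\beta_k=\frac k{k+1}.\tag{3.6}$$
Indeed, here $\sigma_k\le\alpha_k^{-1/4}$. Hence $\sigma_k\omega(\alpha_k\sigma_k)\le1/\sigma_k$, and $\delta_k\ge c/(\sqrt k\log k)$ for some $c>0$ and all $k\ge2$. This gives (3.5).

For $p\in F$ and $R,\sigma>0$, define
$$G_R(p,\sigma)=\max\Big\{0,\ \sup_{x\in C\cap B_R}\Big[f(x,p)-\frac\sigma2\langle x-p,N(x)\rangle\Big]\Big\}.$$
This is finite by (2.4), since B2 makes $f(\cdot,p)$ bounded above on the weakly compact set $C\cap B_R$. When $\Omega\ne\emptyset$, put $x^*=P_\Omega u$ and
$$\Gamma_R(\sigma)=\inf_{p\in F}\big\{\|p-x^*\|+G_R(p,\sigma)\big\}.$$
Both functions are nonincreasing in $\sigma$ and nondecreasing in $R$.

We now state the main theorem. Its proof follows Lemma 3.7.

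**Theorem 3.2.** *Assume* B1–B6 *and $\Omega\ne\emptyset$. The latter holds if $S^*\neq\emptyset$ or if $\mathrm{Fix}(K)$ is bounded.*

(i) *If* (3.5) *holds and*
$$\Gamma_R(\sigma_k)=o(\varepsilon_{2k})\quad\text{for every }R>0,\tag{3.7}$$
*then Algorithm 1 restarts finitely often and $x^k\to x^*=P_\Omega u$ strongly.*

(ii) *Such parameters always exist. With $\lambda_k,\sigma_k,\beta_k$ as in* (3.6), *there is a nonincreasing null sequence $\{\bar\varepsilon_k\}\subset(0,1]$, depending on the problem and on $u$, such that* (3.5) *and* (3.7) *hold for every nonincreasing null sequence with $\bar\varepsilon_k\le\varepsilon_k\le1$.*

(iii) *The explicit parameters* (3.6) *satisfy* (3.7) *in each of the following cases:*

- (a) *$\mathrm{Fix}(K)$ has an interior point in $E$.*
- (b) *$x^*\in S^*$.*
- (c) *$E$ has a modulus of convexity of power type, $f(\cdot,x^*)$ is Hölder continuous on bounded sets, and on each bounded subset of $C$ one has $d(x,F)\le c\,d(x,K(x))^\nu$ for some $c,\nu>0$.*
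- (d) *$E$ is the Euclidean space $\mathbb R^n$, and $C$, $f$ and the graph of $K$ are semialgebraic.*

(iv) *If* B7 *holds, or if $x^*\in S^*$, then $x^*$ solves* QEP($f,K$).

We first relate $\Omega$ to the quasi-equilibrium problem.

**Proposition 3.3.** *Assume only* B1, B3, B6 *and* B7. *Then $\Omega\subset S(f,K)$. If also* B2 *holds and $F$ is bounded, then $S(f,K)\ne\emptyset$.*

*Proof.* Fix $p\in F$, $y\in K(p)$ and $r>0$. Put $D=C\cap B(y,r)$ and $x_t(v)=(1-t)p+tv$. We claim that
$$x_t(v)\in F\quad\text{for some }t\in(0,1)\text{ and }v\in D.\tag{3.8}$$
For $x=x_t(v)$ we have $(1-t)(x-p)=t(v-x)$, so (2.3) gives
$$(1-t)\langle x-p,N(x)\rangle\le t\,d(v,K(x)).$$
It is therefore enough to find one $t\in(0,1)$ and points $v_j\in D$ with
$$d\big(v_j,K(x_t(v_j))\big)\to0.\tag{3.9}$$
By Lemma 2.4, any weak cluster point $v$ of $\{v_j\}$ then satisfies (3.8).

*Case (L).* We use Nadler's iteration [19]. We may assume $r\le r_0$. Take $t$ so small that $x_t(D)\subset B(p,r_0)$, $\kappa t\le\frac12$ and $\kappa t\|y-p\|\le r/2$. Put $v_{-1}=p$ and $v_0=y$, so that $v_0\in K(x_t(v_{-1}))$. Let $v_{j+1}$ be the point of $K(x_t(v_j))$ nearest to $v_j$. By induction, (L) gives
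$$\|v_{j+1}-v_j\|\le\kappa t\|v_j-v_{j-1}\|\le2^{-j-1}r$$
and $v_{j+1}\in D$. This proves (3.9).

*Case (W).* By lower semicontinuity at $p$, we can choose $t$ so small that $K(x_t(v))$ meets $D$ for every $v\in D$. For $j\ge1$, the sets
$$Q_j(v)=\{w\in D:d(w,K(x_t(v)))<1/j\}$$
are then nonempty and convex. By (W), for fixed $w$ the function $v\mapsto d(w,K(x_t(v)))$ is weakly sequentially upper semicontinuous. Thus $\{v\in D:w\notin Q_j(v)\}$ is weakly sequentially compact, and hence weakly closed by the Eberlein–Šmulian theorem. Proposition 2.3(ii) yields $v_j\in Q_j(v_j)$, which proves (3.9).

Now let $p\in\Omega$. For $t,v$ as in (3.8), we have $0\le f(p,x_t(v))\le tf(p,v)$. Since $r$ is arbitrary and $f(p,\cdot)$ is continuous, $f(p,y)\ge0$. Thus $p\in S(f,K)$. The last assertion follows from Proposition 2.3(i). □

**Lemma 3.4.** (i) *If $p\in F$ and $f(y,p)\le0$ for all $y\in F\cap B_R$, then $G_R(p,\sigma)\to0$ as $\sigma\to\infty$. In particular, if $\Omega\neq\emptyset$, then $\Gamma_R(\sigma)\le G_R(x^*,\sigma)\to0$.*

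(ii) *In each of the cases* (a)–(d), *for every $R$ there is $\nu>0$ with $\Gamma_R(\sigma)=O(\sigma^{-\nu})$.*

*Proof.* (i) Otherwise there are $c>0$ and $x_n\in C\cap B_R$ with
$$f(x_n,p)\ge c+n\langle x_n-p,N(x_n)\rangle.$$
The left side is bounded above, so $\langle x_n-p,N(x_n)\rangle\to0$. By Lemma 2.4, a weak cluster point $q$ of $\{x_n\}$ lies in $F\cap B_R$. By B2, $f(q,p)\ge c$, a contradiction.

(ii) *Case (a).* Let $B(\bar p,r)\subset F$, and let $M>0$ bound $f(\cdot,x^*)$ and $f(\cdot,\bar p)$ from above on $C\cap B_R$. For large $\sigma$, put $t=2M/(r\sigma)\le1$ and $p=(1-t)x^*+t\bar p$. Let $x\in C\cap B_R$.

If $x\notin F$, then $\|N(x)\|=1$. Applying (2.4) to all points of $B(\bar p,r)$ gives $\langle x-\bar p,N(x)\rangle\ge r$. Hence $\langle x-p,N(x)\rangle\ge tr$ and
$$f(x,p)-\tfrac\sigma2\langle x-p,N(x)\rangle\le M-\tfrac12\sigma tr=0.$$
If $x\in F$, then $f(x,p)\le(1-t)f(x,x^*)+tM\le tM$. Therefore $\Gamma_R(\sigma)\le t(\|\bar p-x^*\|+M)=O(1/\sigma)$.

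*Case (b).* By B5, $f(\cdot,x^*)\le0$ on $C$, so $\Gamma_R=0$.

*Case (c).* There are $q\ge2$ and $c_0>0$ with $2-\|\hat a+\hat b\|\ge c_0\|\hat a-\hat b\|^q$ for all unit vectors $\hat a,\hat b$. For nonzero $a,b$ with directions $\hat a,\hat b$,
$$\begin{aligned}\phi(a,b)&=(\|a\|-\|b\|)^2+2\|a\|\|b\|(1-\langle\hat a,J\hat b\rangle)\\&\ge(\|a\|-\|b\|)^2+2c_0\|a\|\|b\|\|\hat a-\hat b\|^q.\end{aligned}$$
Also $\|a-b\|\le|\|a\|-\|b\||+\min\{\|a\|,\|b\|\}\|\hat a-\hat b\|$. So on each bounded set, $\|a-b\|^q$ is at most a constant times $\phi(a,b)$.

Put $h(x)=\langle x-x^*,N(x)\rangle$. By (2.4), $d(x,K(x))^q\le c_1h(x)$ on $C\cap B_R$. The point $\bar x\in F$ nearest to $x$ satisfies $f(\bar x,x^*)\le0$. The two Hölder assumptions thus give $f(x,x^*)\le c_2h(x)^\mu$ on $C\cap B_R$ for some $\mu>0$. Since $h$ is bounded there, we may take $\mu<1$. Then
$$G_R(x^*,\sigma)\le\sup_{s\ge0}(c_2s^\mu-\sigma s/2)=O(\sigma^{-\mu/(1-\mu)}).$$

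*Case (d).* By the Tarski–Seidenberg theorem, $T$, $N$ and $G_R(x^*,\cdot)$ are semialgebraic. A semialgebraic function of one variable is eventually zero or asymptotic to a nonzero multiple of a power [22]. Now apply (i). □

For $p\in F$ and a gauge $g$, put
$$L_k(p)=\phi(p,z^k)+\phi(p,u^k),$$
$$D_k(p)=\alpha_kg(\|Jz^k-Ju^k\|)+\phi(x^{k+1},w^k)+\alpha_k\sigma_k\langle x^{k+1}-p,N(x^{k+1})\rangle.$$
All three terms of $D_k(p)$ are nonnegative. The next three lemmas concern (3.1)–(3.4), applied to arbitrary starting pairs and without restarts.

**Lemma 3.5.** *For every $r>0$ there are $R\ge r$, an index $k_0$, a gauge $g$ and a null sequence $\{\eta_k\}$ with the following property. If $k\ge k_0$ and $z^k,u^k\in B_r$, then $w^k,x^{k+1},z^{k+1},u^{k+1}\in B_R$, and for every $p\in F\cap B_r$,*
$$\begin{aligned}L_{k+1}(p)+D_k(p)\le{}&L_k(p)+2\alpha_k\Big[f(x^{k+1},p)-\frac{\sigma_k}2\langle x^{k+1}-p,N(x^{k+1})\rangle\Big]\\&+2\delta_k\langle u^{k+1}-p,Ju-Ju^{k+1}\rangle+\delta_k\eta_k.\end{aligned}\tag{3.10}$$

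*Proof.* By (2.2) and (3.2), for every $p\in C$,
$$\phi(p,x^{k+1})\le\phi(p,w^k)-\phi(x^{k+1},w^k)+2\alpha_kf(x^{k+1},p).\tag{3.11}$$
Fix $p_0\in F$. By B3, $f(p_0,\cdot)$ has a continuous affine minorant, so B4 gives $f(x,p_0)\le c(1+\|x\|^2)$ on $C$. The points $w^k$ and $u^{k+1}$ are bounded in terms of $r$, $\|u\|$ and $\sup_j\|e^j\|$. Since $\alpha_k\to0$ and $\phi(p_0,x)\ge(\|x\|-\|p_0\|)^2$, inequality (3.11) bounds $x^{k+1}$ uniformly for large $k$. Then (3.3) bounds $z^{k+1}$. This gives $k_0$ and $R\ge\max\{r,1\}$.

Below, $M$ denotes constants independent of $k$, $z^k$, $u^k$ and $p$. Put
$$\xi=\alpha_kJu^k+(1-\alpha_k)Jz^k,\qquad\xi'=(1-\alpha_k)Ju^k+\alpha_kJz^k.$$
Since $\xi+\xi'=Jz^k+Ju^k$ and $\alpha_k\le\frac12$, Proposition 2.2 gives
$$V(p,\xi)+V(p,\xi')\le L_k(p)-\alpha_kg(\|Jz^k-Ju^k\|).$$
By (3.1),
$$\phi(p,w^k)\le V(p,\xi)+M(1-\beta_k).$$
By (2.2), (3.3) and (2.1),
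$$\phi(p,z^{k+1})\le\phi(p,x^{k+1})-2\alpha_k\sigma_k\langle x^{k+1}-p,N(x^{k+1})\rangle+2R\alpha_k\sigma_k\omega(\alpha_k\sigma_k).$$
Finally, $Ju^{k+1}-\xi'=\delta_k(Ju-Ju^{k+1})+\delta_k^2(Ju-\xi')$, so (2.2) gives
$$\phi(p,u^{k+1})\le V(p,\xi')+2\delta_k\langle u^{k+1}-p,Ju-Ju^{k+1}\rangle+M\delta_k^2.$$
Adding these four inequalities to (3.11) proves (3.10) with
$$\eta_k=M\Big(\delta_k+\frac{1-\beta_k}{\delta_k}+\frac{\sigma_k\omega(\alpha_k\sigma_k)}{\varepsilon_k}\Big).$$
This tends to zero by (3.5). □

Since $\lambda_k\to\infty$, smallness of $\|x^{k+1}-w^k\|$ does not allow us to pass to the limit in (3.2). We therefore group the steps. Let $m^+$ be the least integer with $\sum_{k=m}^{m^+-1}\alpha_k\ge1$, and put
$$I(m)=\{m,\dots,m^+-1\},\qquad s(m)=\sum_{k\in I(m)}\delta_k.$$
Then $1\le\sum_{k\in I(m)}\alpha_k\le2$. As $\lambda_k=o(k)$, we have $m^+\le2m$ for large $m$, and then
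$$\varepsilon_{2m}\le s(m)\le2\varepsilon_m.\tag{3.12}$$
A *block starting at $m$* consists of a pair $(z^m,u^m)$ and the points generated from it by (3.1)–(3.4) for $k\in I(m)$. In a sequence of blocks, we suppress the dependence of these points on the block.

**Lemma 3.6.** *Consider blocks starting at indices $m_n\to\infty$, all contained in one ball $B_R$. Write $I_n=I(m_n)$ and $a_n=u^{m_n}$. Suppose that $\sum_{k\in I_n}D_k(p_n)\to0$ for some fixed gauge and some $p_n\in F$. Then*
$$\max_{m_n\le k\le m_n^+}\|Ju^k-Ja_n\|\to0,\qquad\sum_{k\in I_n}\alpha_k\|Jz^k-Ja_n\|\to0,\tag{3.13}$$
*and every weak cluster point of $\{a_n\}$ belongs to $\Omega$.*

*Proof.* **Step 1: the points of a block are close on average.** Jensen's inequality gives $\sum_{I_n}\alpha_k\|Jz^k-Ju^k\|\to0$. By (3.4),
$$\|Ju^{k+1}-Ju^k\|\le\alpha_k\|Jz^k-Ju^k\|+(R+\|u\|)\delta_k.$$
Since $s(m_n)\to0$, both parts of (3.13) follow.

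Next, $\max_{I_n}\phi(x^{k+1},w^k)\to0$, so $\max_{I_n}\|Jx^{k+1}-Jw^k\|\to0$ by Proposition 2.1(i). Also $\max_{I_n}\|Jw^k-Jz^k\|\to0$ by (3.1). Since $\sigma_k\to\infty$, the nonnegative numbers
$$c_k=\|Jz^k-Ja_n\|+\|Jx^{k+1}-Ja_n\|+\langle x^{k+1}-p_n,N(x^{k+1})\rangle$$
satisfy $\sum_{I_n}\alpha_kc_k\to0$.

Put $t_k=\sum_{l=m_n}^{k-1}\alpha_l$. For large $n$, the sum of the $\alpha_k$ over each of the sets $\{k\in I_n:t_k<\frac14\}$ and $\{k\in I_n:t_k\ge\frac12\}$ is at least $\frac14$. Let $i_n$ and $j_n$ minimize $c_k$ on the first and second set, respectively. Then
$$c_{i_n}\to0,\qquad c_{j_n}\to0,\qquad\sum_{k=i_n}^{j_n-1}\alpha_k\ge\frac14.\tag{3.14}$$

**Step 2: feasibility.** Pass to a subsequence with $a_n\rightharpoonup q$. By (3.14), $x^{i_n+1}\rightharpoonup q$, and Lemma 2.4 gives $q\in F$.

**Step 3: the equilibrium inequality.** Suppose that $f(q,y)<-b<0$ for some $y\in F$. There is $\zeta>0$ such that, for all large $n$,
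$$f(x,y)\le-b\quad\text{whenever }x\in C\cap B_R\text{ and }\|Jx-Ja_n\|\le\zeta.$$
Indeed, otherwise we would obtain points converging weakly to $q$ at which $f(\cdot,y)>-b$, contrary to B2. As $f(\cdot,y)$ is bounded above on $C\cap B_R$, there is $M$ such that, for large $n$,
$$f(x^{k+1},y)\le-b+Mc_k\qquad(k\in I_n).$$
Apply Lemma 3.5 with $r=\max\{R,\|y\|\}$ and $p=y$, and sum over $i_n\le k<j_n$. This gives
$$L_{j_n}(y)-L_{i_n}(y)\le-\frac b2+2M\sum_{k\in I_n}\alpha_kc_k+O(s(m_n))=-\frac b2+o(1).$$
By (3.13) and (3.14), however, both $L_{i_n}(y)$ and $L_{j_n}(y)$ equal $2\phi(y,a_n)+o(1)$. This contradiction proves $q\in\Omega$. □

**Lemma 3.7.** *Assume $\Omega\ne\emptyset$ and* (3.7), *and write $L_k=L_k(x^*)$. For all $A,\zeta>0$ there are $R,c>0$ and $m_0$ such that every block starting at $m\ge m_0$ with $L_m\le A$ lies in $B_R$ and satisfies*
$$\max_{m\le k\le m^+}L_k\le L_m+\zeta,\qquad L_{m^+}\le\max\{\zeta,\ L_m-c\,s(m)\}.\tag{3.15}$$

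*Proof.* **Step 1: boundedness.** Put $r=\|x^*\|+\sqrt{A+1}$, and take $R$ and $g$ from Lemma 3.5. If $k$ is large and $L_k\le A+1$, then $z^k,u^k\in B_r$, and (3.10) gives
$$L_{k+1}\le L_k+\alpha_k\tau_k,\qquad\tau_k=2G_R(x^*,\sigma_k)+M\varepsilon_k,$$
with a constant $M$. By Lemma 3.4(i), $\tau_k$ decreases to zero. By induction, for large $m$ every block with $L_m\le A$ has $L_k\le A+1$ throughout, lies in $B_R$, and satisfies
$$L_j\le L_i+2\tau_m\qquad(m\le i\le j\le m^+).\tag{3.16}$$
This proves the first inequality in (3.15).

**Step 2: blocks without sufficient decrease.** Suppose that no $c$ and $m_0$ give the second inequality. Then there are blocks starting at $m_n\to\infty$ such that, with $s_n=s(m_n)$,
$$L_{m_n}\le A,\qquad L_{m_n^+}>\zeta,\qquad L_{m_n}-L_{m_n^+}<s_n/n.$$
By (3.7) and (3.12), we can choose $p_n\in F$ with
$$\|p_n-x^*\|+G_R(p_n,\sigma_{m_n})=o(s_n).$$
Then $p_n\in B_r$ for large $n$, and $L_k(p_n)=L_k+o(s_n)$ uniformly on the $n$th block. Since $\{\sigma_k\}$ is nondecreasing, the square bracket in (3.10) with $p=p_n$ is at most $G_R(p_n,\sigma_{m_n})$. Summing (3.10) over $I_n=I(m_n)$ gives
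$$0\le\sum_{k\in I_n}D_k(p_n)\le2\sum_{k\in I_n}\delta_k\langle u^{k+1}-x^*,Ju-Ju^{k+1}\rangle+o(s_n).\tag{3.17}$$

**Step 3: such blocks approach $x^*$.** The right side of (3.17) is $O(s_n)$ and so tends to zero. Thus Lemma 3.6 applies, and we may assume $a_n=u^{m_n}\rightharpoonup q\in\Omega$. Dividing (3.17) by $s_n$ and using (3.13) gives
$$\liminf_n\langle a_n-x^*,Ju-Ja_n\rangle\ge0.$$
Moreover,
$$\begin{aligned}\tfrac12\phi(x^*,a_n)&\le\langle a_n-x^*,Ja_n-Jx^*\rangle\\&=\langle a_n-x^*,Ju-Jx^*\rangle-\langle a_n-x^*,Ju-Ja_n\rangle.\end{aligned}$$
The upper limit of the right side is at most $\langle q-x^*,Ju-Jx^*\rangle$, which is nonpositive by Proposition 2.1(ii). Hence $a_n\to x^*$.

By (3.13) there are $i_n\in I_n$ with $z^{i_n}\to x^*$ and $u^{i_n}\to x^*$, so $L_{i_n}\to0$. Now (3.16) gives $L_{m_n^+}\to0$, contradicting $L_{m_n^+}>\zeta$. □

**Proof of the main theorem (Theorem 3.2).**

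(i) Apply Lemma 3.7 with $A=\zeta=L_0+1$. Suppose that there are infinitely many restarts. Then one of them sets $(z^m,u^m)=(z^0,u^0)$ with $m\ge m_0$ and leaves $\rho\ge R$. By (3.15) and induction, all subsequent blocks start with $L\le A$ and lie in $B_R$. So no further restart occurs, a contradiction.

Thus $\{x^k\}$ is bounded, and by (3.3) and (3.4) so are $\{z^k\}$ and $\{u^k\}$. Apply Lemma 3.7 again, with $A=1+\sup_kL_k$ and any $\zeta>0$. Starting beyond $m_0$ and the last restart, divide the iteration into consecutive blocks. Let $\ell_i$ be the value of $L$ at the start of the $i$th block, and let $s_i$ be the sum of the $\delta_k$ over that block. Then
$$\ell_{i+1}\le\max\{\zeta,\ell_i-cs_i\},\qquad\sum_is_i=\infty.$$
Hence $\ell_i\le\zeta$ for some $i$, and then for all later $i$. By (3.15), $\limsup_kL_k\le2\zeta$. Since $\zeta$ is arbitrary, $L_k\to0$ and $z^k\to x^*$. As $\alpha_k\sigma_k\to0$, (3.3) gives $x^k\to x^*$.

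(ii) Put $\Gamma(\sigma)=\sum_{R=1}^\infty2^{-R}\min\{1,\Gamma_R(\sigma)\}$. This function is nonincreasing and tends to zero by Lemma 3.4(i). Take
$$\bar\varepsilon_k=\max\Big\{\frac1{\log(3+\sigma_k)},\ \Gamma(\sigma_{\lfloor k/2\rfloor})^{1/2}\Big\}.$$
Replacing $\varepsilon_k$ in (3.6) by a larger null sequence preserves (3.5). For each integer $R$ and large $k$, we have $\Gamma_R(\sigma_k)\le2^R\Gamma(\sigma_k)\le2^R\varepsilon_{2k}^2$. This gives (3.7).

(iii) In (3.6), $\alpha_k\le4\alpha_{2k}$. Since $\omega(2s)\le2\omega(s)$, we get $\sigma_{2k}\le2\sigma_k$ and $\varepsilon_{2k}\ge1/\log(3+2\sigma_k)$. Now (3.7) follows from Lemma 3.4(ii).

(iv) This follows from Proposition 3.3 and the inclusion $S^*\subset S(f,K)$. □

The assumption $\Omega\ne\emptyset$ is necessary even for boundedness of the iterates.

**Theorem 3.8.** *Assume* B1–B6 *and* (3.5). *If the sequence $\{x^k\}$ of Algorithm 1 is bounded, then $\Omega\ne\emptyset$.*

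*Proof.* There are finitely many restarts, and all generated points lie in some ball $B_R$ that meets $F$. By Proposition 2.3(i), there is $p\in S(f,F\cap B_R)$. By B5 and Lemma 3.4(i), $G_R(p,\sigma_k)\to0$. Along consecutive blocks after the last restart, (3.10) gives
$$\sum_{k\in I(m)}D_k(p)\le L_m(p)-L_{m^+}(p)+o(1).$$
Since $L_k(p)\ge0$, the left side tends to zero along a subsequence of blocks. Lemma 3.6 then provides a point of $\Omega$. □

Finally, we return to the algorithm of [9].

**Proposition 3.9.** *Consider* (1.1)–(1.3) *with the parameter conditions stated in Section 1.*

(i) *If $x^k\to x\in F$, then $x\in S^*$.*

(ii) *Suppose that $B_b$ contains $F$, $x^0$ and all $u^k,e^k$. Then $S^*\ne\emptyset$ if and only if, for every $k$, we have $\|x^k\|\le3b$ and*
$$\sum_{j<k}\big[\phi(x^{j+1},w^j)+\phi(z^{j+1},x^{j+1})\big]\le4b^2\Big(1+\sum_{j<k}(\alpha_j+1-\beta_j)\Big).\tag{3.18}$$

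*Proof.* By (2.4), $F\subset H_k$. Thus $\phi(p,z^k)+\phi(z^k,x^k)\le\phi(p,x^k)$ for $p\in F$.

(i) Taking $p=x$ gives $z^k\to x$, and then $w^k\to x$. Since $\{\lambda_k\}$ is bounded, (1.3) and B2 give $x\in S(f,C)$.

(ii) Let $p\in S^*$, and put $t_j=1-(1-\alpha_j)\beta_j\le\alpha_j+1-\beta_j$. By B5, (2.2) and the convexity of $V(p,\cdot)$,
$$\phi(p,x^{j+1})+\phi(x^{j+1},w^j)\le\phi(p,w^j)\le(1-t_j)\phi(p,z^j)+4b^2t_j.$$
Induction gives $\phi(p,x^k)\le4b^2$, so $\|x^k\|\le3b$. Summation gives (3.18).

Conversely, suppose that both bounds hold for every $k$. All the sequences are then bounded, and the right side of (3.18) is $o(k)$. So along a subsequence the summands tend to zero and $x^{j+1}\rightharpoonup q$. Since $z^{j+1}\in H_{j+1}$ and $\|z^{j+1}-x^{j+1}\|\to0$, we get $\phi(x^{j+1},Tx^{j+1})\to0$. Hence $q\in F$. Since $\|Jx^{j+1}-Jw^j\|\to0$, (1.3) and B2 give $q\in S(f,C)$. □

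**Remark 3.10.** Suppose that a bound for $F$ is known. Run (1.1)–(1.3) while the two bounds in Proposition 3.9(ii) hold, and start Algorithm 1 when one fails. If $S^*\ne\emptyset$, this reproduces the iterates of [9]. If $S^*=\emptyset$, the change occurs after finitely many steps, and under (3.5), (3.7) and B7 the iterates converge strongly to the solution $P_\Omega u$ of QEP($f,K$).

## 4. Applications

**Example 4.1.** We change one constant in [9, Example 4.2]. Let $C=[-10,10]^2$, $h(x)=x_1^2+3x_2^2+2x_1-12x_2$, $f(x,y)=h(y)-h(x)$, and
$$K(x)=\{y\in C:y_1+y_2\ge\max\{x_1+x_2,l\}\},$$
with $l=5$ instead of $l=0$. Then $F=\{x\in C:x_1+x_2\ge5\}$ and $T=P_F$, and B1–B7 hold.

The minimizer $(-1,2)$ of $h$ on $C$ is not in $F$. Hence $S^*=\emptyset$, and (1.1)–(1.3) cannot converge to a solution. Since $\nabla h(2,3)=(6,6)$, we have $\Omega=\{(2,3)\}$. By case (a) of Theorem 3.2, Algorithm 1 with (3.6) converges to the solution $(2,3)$.

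**Example 4.2.** Let $E=\ell^p$ with $1<p<\infty$, $C=B_2$, and $K(x)=B(0,(1+\|x\|)/2)$. Then $F=B_1$, and $F\subset K(x)$ for $x\notin F$. Also $d(x,K(x))=\frac12d(x,F)$, and $K$ is Lipschitz for the Hausdorff distance. Thus B6 and (L) hold.

The set $F$ is bounded and has interior points. So for every $f$ satisfying B1–B5 and continuous in its second argument, Algorithm 1 with (3.6) converges strongly to a solution of QEP($f,K$). In contrast, $S^*=\emptyset$ already for $f(x,y)=\langle y-x,\xi\rangle$ with $\xi\ne0$.

**Example 4.3.** Let $E=C=L^2(0,1)$ and $\psi,b\in E$, and let $m:E\to[\frac12,1]$ be Lipschitz with any constant. For a bounded linear operator $A$ with $\langle Ax,x\rangle\ge0$, put
$$f(x,y)=\langle Ax-b,y-x\rangle,\qquad K(x)=\{y:y\le x+m(x)(\psi-x)\ \text{a.e.}\}.$$
Here $F=\{x:x\le\psi\}$ has empty interior. We have $Tx=(1-m(x))x+m(x)P_Fx$, so $d(x,F)\le2d(x,K(x))$. Thus B1–B7 and the conditions of case (c) hold.

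Whenever the obstacle problem on $F$ has a solution, Algorithm 1 with (3.6) converges strongly to a solution of this quasi-variational inequality. The hypothesis $S^*\ne\emptyset$ would require a solution of $Ax=b$ lying below $\psi$.

The last example shows that (L) cannot be replaced by Hölder continuity of any order less than one.

**Example 4.4.** Let $U$ be the closed unit ball of $\ell^2$, and let $\pi$ be the metric projection onto $U$. By Lin and Sternfeld [15], there is a Lipschitz map $Q:U\to U$ with $\|v-Qv\|\ge c>0$ on $U$. Let $\Lambda$ be its Lipschitz constant. Since $\pi$ is nonexpansive, $\|v-Q\pi v\|\ge c$ on all of $\ell^2$.

In the Hilbert space $E=\mathbb R\times\ell^2$, take $C=[0,1]\times U$. For an integer $m\ge1$, define
$$h(t,v)=t^mQ\pi(v/t^{m+1})\quad(t>0),\qquad h(0,v)=0,$$
and let $K(t,v)$ be the segment from $0$ to $(1,h(t,v))$.

The function $t\mapsto\pi(v/t^{m+1})=v/\max\{\|v\|,t^{m+1}\}$ has speed at most $(m+1)/t$. So $h$ is Lipschitz in $t$, uniformly in $v$. Moreover, for $t>0$,
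$$\|h(t,v)-h(t,v')\|\le\min\{2t^m,\Lambda\|v-v'\|/t\}\le2(\Lambda\|v-v'\|)^{m/(m+1)}.$$
Hence $K$ is Hölder continuous of order $m/(m+1)$ for the Hausdorff distance.

Suppose that $x_n=(t_n,v_n)\in C$ and $d(x_n,K(x_n))\to0$. Then
$$c\,t_n^{m+1}\le\|v_n-t_nh(t_n,v_n)\|\to0,$$
so $t_n\to0$ and $v_n\to0$. Thus $F=\{0\}$ and $K$ is demiclosed. Since $0\in K(x)$ for every $x$, we have $\|Tx\|\le\|x\|$, and B6 holds.

The continuous bifunction $f((t,v),(t',v'))=t-t'$ satisfies B1–B5, and $\Omega=\{0\}$. However, $(1,0)\in K(0)$ and $f(0,(1,0))=-1$. Therefore $S(f,K)=\emptyset$.
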